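# Exact moment condition and sharp regret for distributed adaptive gradient regression with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract** The distributed adaptive gradient-based algorithm (DAGA) of Wang, Lin and Hong has two gains, a step-size $\iota_k$ and a filter gain $\rho_k$. We determine its limits for $\iota_k\propto k^{-\alpha}$ and $\rho_k=k^{-\beta}$, where $\alpha,\beta\in(0,1]$ and $\gamma=\max\{\alpha,\beta\}$. The data are independent and nondegenerate, the missing part of each regressor is conditionally centered, and the parameter is interior to the constraint set. If the noise has a finite moment of order $1/\gamma$, then DAGA converges almost surely to the parameter if and only if the regressors have a finite moment of order $2/(\alpha+\beta)$. Thus finite variance is insufficient when $\alpha+\beta<1$ and unnecessary when $\alpha+\beta>1$. For finite-variance noise and squared regressors with tails $O(t^{-p})$, $1<p<2$, the worst-case mean-square error has exact order $k^{-\min\{\gamma,\,p(\alpha+\beta)-\gamma\}}$, provided the step-size constant is large enough when $\alpha=1$. The exact order of the regret follows. The lower bounds hold on every uniformly jointly connected network with the usual doubly stochastic weights.

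**Keywords** multi-agent systems, estimation with incomplete data, adaptive filter, heavy tails, regret lower bound

## 1 Introduction

In distributed estimation, agents alternate between averaging their neighbors' estimates and taking local gradient steps [1, 2]. Such schemes have been adapted to regressors that are missing completely at random [3]. Wang, Lin and Hong [4] treated a non-ignorable mechanism, in which an entry is lost when its magnitude falls below a threshold. Their algorithm, DAGA, passes the incomplete data through an adaptive filter with gain $\rho_k$ and uses the filtered second moments in a projected gradient step of size $\iota_k$.

The results of [4] impose no relation between the two gains. For data with second moments and $\rho_k\to0$, Theorem 3 there asserts almost sure convergence whenever $\sum\iota_k=\infty$ and $\sum\iota_k^2<\infty$. Corollary 1 there asserts average regret $O(\log T/T)$ for a step-size of order $1/k$ tuned to the strong convexity constant, and $O(T^{-1/2})$ for $\iota_k=k^{-1/2}$. We ask how far these statements hold and how far they can be improved.

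Recursions with a single gain have been studied under weak moment conditions. With step-size $1/k$, second moments suffice for linear regression [5]. Kouritzin and Sadeghi [6] allow steps $k^{-\alpha}$, heavy tails and averaging over a window of fixed length. For i.i.d. data and $1/2<\alpha<1$, they verify their hypotheses under moments of order $2/\alpha$. Nguyen et al. [7] prove almost sure convergence of general stochastic approximation when the gradient noise has a moment of order greater than $1/\alpha$, and give counterexamples outside that range. For least squares, their condition asks for more than $2/\alpha$ regressor moments. Finite-time bounds under heavy tails are given in [8], and LMS with momentum is analyzed in [9]. The filter alone is a weighted average, for which strong laws are classical [10, 11]. To our knowledge, no necessary and sufficient condition was known for the filter and the gradient step combined.

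The combination is governed by the product of the gains. A large regressor $A$ arriving at time $k$ puts an eigenvalue of size about $\iota_k\rho_k\|A\|^2$ into the update, and the filter keeps it there for about $1/\rho_k$ steps. If this eigenvalue is small, the sample does no harm, even when it ruins the covariance estimate. If it is large, the recursion stays unstable long enough to throw an estimate onto the boundary of the constraint set.

Our contributions, for power-law gains and under Assumptions 1–3 below, are as follows.

(i) For noise with a finite moment of order $1/\gamma$, DAGA converges almost surely exactly when $\mathbb E\|A\|^{2/(\alpha+\beta)}<\infty$ at every agent. The criterion holds for each individual distribution, with no regularity of the tails. Its order is below the order $2/\alpha$ obtained from [6, 7], and it equals one when $\alpha=\beta=1$. It also shows that Theorem 3 of [4] fails as stated when $\alpha+\beta<1$.

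(ii) For finite-variance data, we find the worst-case order of the mean-square error and of the regret in terms of both gains and the tail index. The upper bound needs a large enough step-size constant when $\alpha=1$. The lower bound comes from an example in which one incomplete sample at one agent displaces the whole network.

(iii) With finite variance alone, the optimal regret exponent is $\min\{\alpha,\beta\}$. So no filter exponent improves the exponent $1/2$ in [4] for $\iota_k=k^{-1/2}$. With $\rho_k=1/k$ and $8/3$ regressor moments, the same untuned step-size attains $O(\log T/T)$, and $8/3$ cannot be lowered.

The lower bounds concern DAGA, not arbitrary estimators. The proofs use three classical ideas: truncation as in the Marcinkiewicz–Zygmund law, invariant cones [12], and the comparison of one heavy-tailed term with a sum through truncated means, due to Kesten and Erickson [13, 14].

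Section 2 collects preliminaries, and Section 3 states the model and the algorithm. Section 4 contains the convergence and regret results. Section 5 constructs the examples behind the regret lower bound, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral, and $x\wedge y=\min\{x,y\}$. The positive constants $C,c$ may change from line to line and never depend on time indices.

### 2.1 Convex analysis and probability

The projection $P_X$ onto a closed convex set $X$ is nonexpansive, and it maps points outside $X$ to the boundary $\partial X$. We use the Robbins–Siegmund lemma [15] in the following form.

**Lemma 1.** Let $f_k,u_k\ge0$ be adapted to a filtration $\mathcal F_k$, and let $c_k\ge0$ be summable constants. If $\mathbb E[f_{k+1}\mid\mathcal F_k]\le f_k-u_k+c_k$ for all large $k$, then almost surely $f_k$ converges and $\sum u_k<\infty$.

We also use three standard facts [16, 17].

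- *Marcinkiewicz–Zygmund inequality.* Independent centered vectors satisfy $\mathbb E\|\sum X_l\|^{2q}\le C_q\mathbb E(\sum\|X_l\|^2)^q$ for $q\ge1$.
- *Conditional Borel–Cantelli lemma.* Events $H_k\in\mathcal F_k$ occur infinitely often almost surely on $\{\sum\mathbb P(H_k\mid\mathcal F_{k-1})=\infty\}$.
- *Lévy's zero–one law.* If $E\in\sigma(\bigcup\mathcal F_k)$, then $\mathbb P(E\mid\mathcal F_k)\to\mathbb I(E)$ almost surely.

### 2.2 Graph theory

There are $N$ agents. The deterministic matrix $W(k)=[w_{ij}(k)]$ holds the communication weights at time $k$, and its positive entries define a directed graph.

**Assumption 1.** Each $W(k)$ is doubly stochastic. Its diagonal entries and all its nonzero entries are at least $w_0\in(0,1)$.

**Assumption 2.** For some integer $\kappa$, the union of any $\kappa$ consecutive graphs is strongly connected.

**Lemma 2.** Let Assumption 1 hold.

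(a) If $D$ is symmetric and $0\preceq\delta I\preceq D\preceq w_0I$, then $\|W(k)\otimes I-D\|\le1-\delta$.

(b) Under Assumption 2, every entry of a product of $N\kappa$ consecutive weight matrices is at least $w_0^{N\kappa}$.

*Proof.* The matrix $W(k)-w_0I$ is nonnegative with row and column sums $1-w_0$, so its norm is at most $1-w_0$. Adding $\|w_0I-D\|\le w_0-\delta$ gives (a). For (b), the set of agents reached from a given agent never shrinks, and it grows every $\kappa$ steps until it contains all agents. Each step of a path has weight at least $w_0$. ∎

## 3 Problem formulation and algorithm

### 3.1 Problem formulation

The data of agent $i$ follow the model
$$y_k^i=(A_k^i)^{\mathrm T}\xi^*+b_k^i,\qquad k\ge1,$$
where $\xi^*\in\mathbf R^M$ is unknown. The agent observes $y_k^i$ and the incomplete regressor $\bar A_k^i$, whose entries are $A_k^{ij}\,\mathbb I(|A_k^{ij}|\ge\theta^{ij})$ for fixed finite thresholds $\theta^{ij}\ge0$. Since $A_k^i-\bar A_k^i$ is bounded, the two regressors have finite moments of the same orders.

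**Assumption 3.**

(1) All the $A_k^i$ and $b_k^i$ are mutually independent, with laws that do not depend on $k$. Each $b_k^i$ has mean zero and is not constant.

(2) $\mathbb E[A_k^i-\bar A_k^i\mid\bar A_k^i]=0$.

(3) $\lambda:=\min_i\inf_{\|v\|=1}\mathbb E(v^{\mathrm T}\bar A_k^i)^2>0$, where $\lambda=\infty$ is allowed.

(4) $\xi^*$ is an interior point of a known compact convex set $X$.

**Remark 1.** Condition (2) holds when the entries of $A_k^i$ are independent and symmetric, and also when no data are missing. No moment of the regressors has been assumed.

The residual $\eta_k^i=y_k^i-(\bar A_k^i)^{\mathrm T}\xi^*$ satisfies
$$|\eta_k^i|\le|b_k^i|+C,\qquad\mathbb E[\eta_k^i\mid\bar A_k^i]=0.\tag{1}$$
When the variances are finite, the cost $g(\xi)=\sum_i\mathbb E(y_k^i-(\bar A_k^i)^{\mathrm T}\xi)^2$ of [4] therefore obeys
$$c\|\xi-\xi^*\|^2\le g(\xi)-g(\xi^*)\le C\|\xi-\xi^*\|^2.\tag{2}$$

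### 3.2 Distributed adaptive gradient-based algorithm

Throughout the paper,
$$\iota_k=\iota_1k^{-\alpha},\qquad\rho_k=k^{-\beta},\qquad\iota_1>0,\quad\alpha,\beta\in(0,1],\quad\gamma=\max\{\alpha,\beta\}.$$

**Algorithm 1** (DAGA [4]). Starting from fixed $\xi_1^i\in X$, agent $i$ computes at time $k$:

1. $R_k^i=(1-\rho_k)R_{k-1}^i+\rho_k\bar A_k^i(\bar A_k^i)^{\mathrm T}$;
2. $r_k^i=(1-\rho_k)r_{k-1}^i+\rho_ky_k^i\bar A_k^i$;
3. $\xi_{k+1}^i=P_X\big(\sum_jw_{ij}(k)\xi_k^j-\iota_k(R_k^i\xi_k^i-r_k^i)\big)$.

The filter gives sample $l$ the weight $h_{k,l}=\rho_l\prod_{j=l+1}^k(1-\rho_j)$. Since $\rho_1=1$ and $(1-\rho_k)\rho_{k-1}\le\rho_k$,
$$\sum_{l\le k}h_{k,l}=1,\qquad h_{k,l}\le\rho_k.\tag{3}$$

Put $x_k=\mathrm{col}\{\xi_k^i-\xi^*\}$, $\zeta_k=\mathrm{col}\{\bar A_k^i\eta_k^i\}$ and $R_k=\mathrm{diag}\{R_k^i\}$. The set $\mathcal X=(X-\xi^*)^N$ has finite diameter $\Delta$ and contains a closed ball of some radius $r_0>0$ about the origin. Algorithm 1 becomes
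$$x_{k+1}=P_{\mathcal X}(\hat x_{k+1}),\qquad\hat x_{k+1}=Q_kx_k+\iota_k\sum_{l\le k}h_{k,l}\zeta_l,\qquad Q_k=W(k)\otimes I-\iota_kR_k.\tag{4}$$
We also write
$$Z_k=\max_i\|\bar A_k^i\|^2,\qquad U_k=\iota_k\sum_{l\le k}h_{k,l}Z_l\ \ge\ \iota_k\|R_k\|.$$

## 4 Main results

This section gives the moment criterion and then the rates. The longer proofs are in the appendices.

### 4.1 Convergence analysis of DAGA

Fix $\mu\in(0,\lambda)$. By monotone convergence and compactness of the unit sphere, there is $B$ such that $\mathbb E[\bar A_k^i(\bar A_k^i)^{\mathrm T}\mathbb I(\|\bar A_k^i\|\le B)]\succ\mu I$ for every $i$. Discarding samples of norm above $B$ only decreases $R_k$. Since $\sum_lh_{k,l}^2\le\rho_k$, Hoeffding's inequality applied to each entry gives
$$\mathbb P(R_k\not\succeq\mu I)\le C\exp(-ck^\beta).\tag{5}$$

Call time $k$ *good* if $R_k\succeq\mu I$ and $U_k\le w_0$, and *bad* otherwise. At a good time, $\|Q_k\|\le e^{-\mu\iota_k}$ by Lemma 2(a). This does not require $R_k$ to converge or to stay bounded. Define
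$$\Gamma(k,s)=\exp\Big(-\mu\sum_{j=s}^{k-1}\iota_j\Big),\qquad K_{k,l}=\sum_{j=l}^{k-1}\Gamma(k,j+1)\,\iota_jh_{j,l}\quad(1\le l<k).$$
The following deterministic bounds are proved in Appendix A.

**Lemma 3.** (a) For some $\nu\in(0,1/4]$,
$$\sum_lK_{k,l}\le C,\qquad K_{k,l}\le Cl^{-\gamma}\prod_{j=l+1}^{k-1}(1-\nu j^{-\gamma}),\qquad\max_l\,l^{\gamma/2}K_{k,l}\le Ck^{-c}.$$
(b) If $\alpha<1$ or $\mu\iota_1>1$, then for each $s\ge0$,
$$\sum_{j\le k}\Gamma(k,j)j^{-s}\le C_s(k^{\alpha-s}+k^{-1}),\qquad K_{k,l}\le Ck^{-\gamma},\qquad\sum_ll^{-\gamma/2}K_{k,l}\le Ck^{-\gamma/2}.$$

Let $\mathcal A$ be the $\sigma$-algebra generated by all the incomplete regressors. If $\mathbb E\|\zeta_1\|<\infty$, then $\mathbb E[\zeta_l\mid\mathcal A]=0$ by (1). We can therefore write $\zeta_l=\zeta_l'+\zeta_l''$, where
$$\zeta_l'=\zeta_l\,\mathbb I(\|\zeta_l\|\le l^{\gamma/2})-\mathbb E\big[\zeta_l\,\mathbb I(\|\zeta_l\|\le l^{\gamma/2})\mid\mathcal A\big]$$
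and $\zeta_l''$ is the same expression with $>$ in place of $\le$. Both parts depend only on the data of time $l$. The next two lemmas are proved in Appendix B.

**Lemma 4.** Let Assumptions 1 and 3 hold and $\mathbb E\|\zeta_1\|<\infty$. There are random vectors $z_k$, with $z_1=0$ and $z_{j+1}=0$ for each bad $j$, such that for every integer $q\ge1$,
$$\mathbb E\|z_k\|^{2q}\le C_q\varepsilon_k^q,\qquad\varepsilon_k=\max_l\,l^\gamma K_{k,l}^2+\sum_lK_{k,l}^2\,\mathbb E\|\zeta_l'\|^2,\tag{6}$$
and
$$\|x_k\|\le\|z_k\|+\sum_lK_{k,l}\|\zeta_l''\|+\Gamma(k,\sigma_k+1)\big(\Delta+\|z_{\sigma_k+1}\|\big).\tag{7}$$
Here $\sigma_k$ is the last $j<k$ that is bad or has $\|z_{j+1}\|>r_0$, and $\sigma_k=0$ if there is none.

**Lemma 5.** Let $v_k\in(0,1]$ satisfy $v_k\to0$ and $\sum v_k=\infty$. Let $Y_k\ge0$ be independent, with $\mathbb E(Y_k\wedge1)=o(v_k)$. Suppose $Y_k\le k^{-s}V_k$ for some $s>0$ and identically distributed $V_k$ with $\mathbb EV_1^{1/s}<\infty$. Then every nonnegative sequence with $S_k\le(1-v_k)S_{k-1}+Y_k$ tends to zero almost surely.

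**Theorem 1.** Let Assumptions 1 and 3 hold. Suppose that, for every $i$,
$$\mathbb E\|A_k^i\|^{2/(\alpha+\beta)}<\infty\qquad\text{and}\qquad\mathbb E|b_k^i|^{1/\gamma}<\infty.$$
Then $\xi_k^i\to\xi^*$ almost surely for every $i$.

*Proof.* Since $1\le1/\gamma\le2/(\alpha+\beta)$, independence and (1) give $\mathbb E\|\zeta_1\|^{1/\gamma}<\infty$. We show that each term of (7) tends to zero.

We have $\mathbb E\|\zeta_l'\|^2\le l^{\gamma/2}\mathbb E\|\zeta_1\|$, so $\varepsilon_k\le Ck^{-c}$ by Lemma 3(a). For large $q$ the bound (6) is summable. Hence $z_k\to0$ almost surely.

For the second term, use the product bound of Lemma 3(a) and apply Lemma 5 with
$$v_k=\nu k^{-\gamma},\qquad Y_k=k^{-\gamma}\|\zeta_k''\|,\qquad s=\gamma,\qquad V_k=\|\zeta_k\|+\mathbb E[\|\zeta_k\|\mid\mathcal A].$$
Its hypotheses hold because $\mathbb E\|\zeta_k''\|\to0$ and, by Jensen's inequality, $\mathbb EV_1^{1/\gamma}<\infty$.

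For the third term, note that $U_k\le(1-\rho_k)U_{k-1}+\iota_k\rho_kZ_k$. The variable $k^\beta(\iota_k\rho_kZ_1\wedge1)$ tends to zero and is bounded by the integrable variable $(\iota_1Z_1)^{\beta/(\alpha+\beta)}$. Thus $\mathbb E(\iota_k\rho_kZ_k\wedge1)=o(\rho_k)$, and Lemma 5 with $s=\alpha+\beta$ gives $U_k\to0$. Together with (5), this shows that almost surely only finitely many times are bad. Since also $z_k\to0$, the sequence $\sigma_k$ is eventually constant, and $\Gamma(k,\sigma_k+1)\to0$. ∎

We turn to necessity. An unstable update might be cancelled by the neighbors or by later samples. The next lemma shows that this can happen only for a very short range of values of one noise variable.

Fix an agent $i$, a time $l$ with $a=\bar A_l^i\ne0$, and all data except $b_l^i$. Let $v\in\mathbf R^{NM}$ have $i$th block $a/\|a\|$ and all other blocks zero. For $j\ge l$, write
$$\iota_jR_j=\Lambda_jvv^{\mathrm T}+D_j,\qquad\Lambda_j=\iota_jh_{j,l}\|a\|^2.$$
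Given $n\ge1$, call a value of $b_l^i$ *quiet* if $v^{\mathrm T}x_{j+1}=v^{\mathrm T}\hat x_{j+1}$ for $l\le j<l+n$. If the value is not quiet, agent $i$ visits $\partial X$ during $(l,l+n]$.

**Lemma 6.** Let Assumption 1 hold and $\Lambda_j\ge5(1+\|D_j\|)$ for $l\le j<l+n$. Then any two quiet values differ by at most $2^{1-n}\Delta(\iota_l\rho_l)^{-1/2}$. In particular, they differ by at most $C/l$ if $n\ge2\log_2l$.

*Proof.* Run (4) with two quiet values $b,b'$. Let $\delta_j$ and $\hat\delta_j$ be the differences between the runs after and before projection, and put $e=(b-b')/\|a\|$. Then $\delta_l=0$ and
$$\hat\delta_{j+1}=(W(j)\otimes I-D_j)\delta_j-\Lambda_j(v^{\mathrm T}\delta_j-e)v.$$
Put $s_j=v^{\mathrm T}\delta_j$ and $t_j=\|\delta_j-s_jv\|$. Quietness gives $s_{j+1}=v^{\mathrm T}\hat\delta_{j+1}$. Since $\|\delta_{j+1}\|\le\|\hat\delta_{j+1}\|$, the number $t_{j+1}$ is at most the norm of the part of $\hat\delta_{j+1}$ orthogonal to $v$. In particular, $s_{l+1}=\Lambda_le$ and $t_{l+1}=0$.

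Suppose that $t_j\le|s_j|$ and $|e|\le|s_j|/5$, as is true at $j=l+1$. Then
$$\|(W(j)\otimes I-D_j)\delta_j\|\le\sqrt2\,\Lambda_j|s_j|/5\le0.3\Lambda_j|s_j|.$$
It follows that
$$|s_{j+1}|\ge(0.8-0.3)\Lambda_j|s_j|\ge2|s_j|,\qquad t_{j+1}\le0.3\Lambda_j|s_j|\le|s_{j+1}|.$$
By induction, $\Delta\ge|s_{l+n}|\ge2^{n-1}\Lambda_l|e|=2^{n-1}(\Lambda_l\iota_l\rho_l)^{1/2}|b-b'|$. The claims follow from $\Lambda_l\ge1$ and $\iota_l\rho_l\ge\iota_1l^{-2}$. ∎

To apply Lemma 6, we need samples that are large and that also dominate everything else stored in the filter. The next lemma supplies suitable levels for an arbitrary tail.

**Lemma 7.** Suppose $\mathbb EZ_1^{1/(\alpha+\beta)}=\infty$. Put $\bar F(t)=\mathbb P(Z_1\ge t)$ and $m(t)=\mathbb E(Z_1\wedge t)$. For every $L\ge1$ there are numbers $t_l$ such that
$$t_l\ge Ll^{\alpha+\beta},\qquad l^\beta m(t_l)\le t_l/L,\qquad l\bar F(t_l)\le1/L,\qquad\sum_l\bar F(t_l)=\infty.$$

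Lemma 7 and the following converse of Theorem 1 are proved in Appendix C.

**Theorem 2.** Let Assumptions 1 and 3 hold. If $\mathbb E\|A_k^i\|^{2/(\alpha+\beta)}=\infty$ for some $i$, then almost surely some agent visits $\partial X$ infinitely often. In particular, the probability that all agents converge to $\xi^*$ is zero.

**Remark 2.** Take $\alpha=3/4$, $\beta=1/8$ and the model of Example 2 below with $p=8/7$. The covariance matrices are finite and diagonal, $\sum\iota_k=\infty$, $\sum\iota_k^2<\infty$ and $\rho_k\to0$. The moment of order $16/7$ is infinite, so DAGA fails to converge to $\xi^*$, contrary to Theorem 3 of [4]. The argument there infers convergence of the filter from ergodicity and $\rho_k\to0$, and that inference is not valid. The gain $\rho_k=1/k$ used in the simulations of [4] always has $\alpha+\beta>1$.

### 4.2 Online analysis of DAGA

With $\bar\xi_k=N^{-1}\sum_i\xi_k^i$, the average regret of [4] is
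$$\mathrm{Reg}(T)=\frac1T\sum_{k=1}^T\mathbb E\,[g(\bar\xi_k)-g(\xi^*)].$$
For $p\in[1,2)$, consider the conditions
$$\mathbb E(b_k^i)^2<\infty,\qquad\mathbb E\|A_k^i\|^2<\infty,\qquad\mathbb P(\|A_k^i\|^2>t)\le Ct^{-p}\quad\text{for all }i\text{ and }t>0.\tag{8}$$
For $p=1$ they say only that the variances are finite. Define
$$r=\min\{\gamma,\ p(\alpha+\beta)-\gamma\}\in(0,1].$$

**Theorem 3.** Let Assumptions 1 and 3 and (8) hold. If $\alpha=1$, assume also that $\iota_1\lambda>1$. Then $\mathbb E\|\xi_k^i-\xi^*\|^2\le Ck^{-r}$ for all $i$ and $k$.

The proof is in Appendix D. Lighter tails are covered by taking $p$ close to $2$, which gives $r=\gamma$.

**Theorem 4.** Fix any network satisfying Assumptions 1 and 2, any gains as in Subsection 3.2, and any $p\in(1,2)$. There is a model with $M\le2$ and bounded noise, satisfying Assumption 3 and (8), such that $\mathbb E\|\bar\xi_k-\xi^*\|^2\ge ck^{-r}$ for all large $k$.

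*Proof.* Use Example 1 in Section 5 if $r=\gamma$, and Example 2 otherwise. ∎

**Corollary 1.** Let Assumptions 1–3 hold with finite variances, and let $\iota_1\lambda>1$ if $\alpha=1$.

(a) Under (8), $\mathrm{Reg}(T)=O(T^{-r})$ if $r<1$, and $\mathrm{Reg}(T)=O(\log T/T)$ if $r=1$. For $p\in(1,2)$, these orders are attained on every such network.

(b) With finite variances alone, the largest regret exponent valid for all models is $\min\{\alpha,\beta\}$. The bound $O(\log T/T)$ holds for all models if and only if $\alpha=\beta=1$.

(c) If $\beta=1$ and $\alpha<1$, regressor moments of order $4/(1+\alpha)$ give $\mathrm{Reg}(T)=O(\log T/T)$ for every $\iota_1>0$. No smaller order of moment suffices.

*Proof.* Part (a) follows by summing Theorems 3 and 4 and using (2). For (b), observe that $r=\min\{\alpha,\beta\}$ at $p=1$, and let $p\downarrow1$ in Theorem 4. For (c), $r=1$ exactly when $p\ge2/(1+\alpha)$, and the models of Theorem 4 have all moments of order below $2p$. ∎

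Thus, under finite variance, the bound $O(\log T/T)$ of [4] needs $\beta=1$, and the bound $O(T^{-1/2})$ needs $\beta\ge1/2$. At $\alpha=1/2$, part (c) gives the threshold $8/3$.

## 5 Examples

The two examples below prove Theorem 4. In both, $\xi^*$ is arbitrary, all thresholds equal $1/2$, and $b_k^i=\pm1$ with equal probabilities. The regressor entries are independent and symmetric, and Assumption 3 and (8) hold.

**Example 1** (error of order $k^{-\gamma}$). Let $M=1$, let each $A_k^i$ be uniform on $[-1,1]$, and let $X=\xi^*+[-2,2]$.

Here $\bar A_l^i\eta_l^i=\bar A_l^ib_l^i$, whose magnitude is at most $2(\bar A_l^i)^2$, and $R_k^i\le1$. Choose $k_0$ with $\iota_{k_0}\le w_0$. For $k\ge k_0$, the matrix $Q_k$ is nonnegative, with $i$th row and column sums $1-\iota_kR_k^i$. Hence
$$|\hat x_{k+1}^i|\le2(1-\iota_kR_k^i)+2\iota_kR_k^i=2,$$
and the projection is inactive.

Given the regressors and the noise before $k_0$, the sum $\sum_ix_k^i$ is therefore affine in the remaining independent signs. For $l\ge k_0$, the coefficient of $b_l^1$ has magnitude at least $|\bar A_l^1|K_{k,l}^-$, where
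$$K_{k,l}^-=\sum_{j=l}^{k-1}\iota_jh_{j,l}\prod_{n=j+1}^{k-1}(1-\iota_n).$$
Let $J=\lfloor k^\gamma/4\rfloor$. Keep only the terms with $k-J\le j<k$ and $j-J<l\le j$. Both sums telescope, and for large $k$,
$$\sum_{l=k-2J}^{k-1}K_{k,l}^-\ge(1-e^{-J\iota_k})(1-e^{-J\rho_k})\ge c.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E|\bar\xi_k-\xi^*|^2\ge c\sum_{l=k-2J}^{k-1}(K_{k,l}^-)^2\ge ck^{-\gamma}.$$

**Example 2** (error of order at least $k^{\gamma-p(\alpha+\beta)}$). Let $M=2$. The first entry of agent 1 satisfies $\mathbb P((A_k^{11})^2\ge t)=(1+t)^{-p}$ for $t\ge0$. All other entries are uniform on $[-1,1]$. Let $X=\xi^*+\mathcal T$, where $\mathcal T$ is the trapezoid with vertices $(\pm1,-1)$ and $(\pm2,1)$. Writing $x_{k,1}^i,x_{k,2}^i$ for the error coordinates of agent $i$, we show that for large $k$,
$$\mathbb P\big(x_{k,2}^i\ge1/2\text{ for every }i\big)\ge ck^{\gamma-p(\alpha+\beta)}.\tag{9}$$

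The projection $P=P_{\mathcal T}$ has three properties.

- (P1) If $P(u)_1\ne u_1$, then $|P(u)_1|\ge1$. Otherwise a small horizontal move inside $\mathcal T$ would reduce the distance to $u$.
- (P2) $P(u)_2\ge u_2\wedge1$. Otherwise a small upward move would reduce the distance, since $\mathcal T$ widens upward.
- (P3) If $|u_1|\ge7$ and $u_2\ge-3/2$, then $P(u)=(\pm2,1)$. This follows by symmetry, since the normal cone at $(2,1)$ is generated by $(0,1)$ and $(2,-1)$.

*Step 1: the events.* Let $n=\lceil2\log_2k\rceil$, and fix a multiple $n_0$ of $N\kappa$ with $2(1-w_0^{N\kappa})^{n_0/(N\kappa)}\le1/4$. For a small constant $\epsilon\in(0,1/8)$, consider the times
$$k-\epsilon k^\gamma\le l\le k-n-n_0-1.\tag{10}$$
Put $s=k$ if $\beta\ge\alpha$, and $s=l+n+n_0+1$ if $\alpha>\beta$. In both cases $\prod_{j=l+1}^s(1-\rho_j)\ge1/2$ for large $k$.

For fixed $l$, define
$$B_j=\sum_{u\le j,\ (i,u)\ne(1,l)}h_{j,u}\,(1+\|\bar A_u^i\|^2).$$
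Then $\mathbb EB_j\le C$. The errors and residuals are bounded. So there is $C_0\ge1$ such that all samples other than $(1,l)$ together contribute at most $C_0\iota_jB_j$ in norm to any agent's gradient step at time $j$. Put $\delta=1/(4C_0)$, and define the independent events
$$S_l=\big\{\bar A_l^1=(a,0)^{\mathrm T}\text{ with }a^2\ge40/(\iota_k\rho_k)\big\},$$
$$G_l=\Big\{\max_{l\le j\le k}\iota_jB_j\le\delta,\quad\sum_{j=s-n_0}^k\iota_jB_j\le\delta\Big\}.$$
The second entry is missing with probability $1/2$, so $\mathbb P(S_l)\ge ck^{-p(\alpha+\beta)}$.

If $\alpha>\beta$, then $G_l$ holds whenever $\sum_{j=l}^k\iota_jB_j\le\delta$, and this sum has mean at most $C\epsilon$. If $\beta\ge\alpha$, then $\iota_jB_j\le4\iota_kB_k$ for $l\le j\le k$, the sum in $G_l$ has $n_0+1$ terms, and $\mathbb E\iota_kB_k\to0$. By Markov's inequality, we can fix $\epsilon$ so that $\mathbb P(G_l)\ge1/2$ for large $k$.

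On $S_l\cap G_l$, we have $\Lambda_j\ge20$ and $\|D_j\|\le1/4$ for $l\le j\le s$. By Lemma 6, at most one of the values $b_l^1=\pm1$ is quiet. Let $F_l$ be the part of $S_l\cap G_l$ on which $b_l^1$ is not quiet. Then $\mathbb P(F_l)\ge\mathbb P(S_l)/4$.

*Step 2: agent 1 is held at the upper vertices.* On $F_l$, (P1) gives $|x_{j,1}^1|\ge1$ for some $j\in(l,l+n]$. Suppose this inequality holds at a time $j\in(l,s)$. Sample $(1,l)$ contributes $-\Lambda_j(x_{j,1}^1-\eta_l^1/a)$ to the first coordinate of the step and nothing to the second. For large $k$ we have $|\eta_l^1/a|\le1/2$. The point $u$ to be projected therefore satisfies
$$|u_1|\ge10-2-\tfrac14>7,\qquad u_2\ge-\tfrac54.$$
By (P3) and induction, $x_j^1=(\pm2,1)$ for $l+n+1\le j\le s$.

*Step 3: the network follows.* Let $d_j$ have entries $d_j^i=1-x_{j,2}^i\in[0,2]$. By (P2), entrywise,
$$d_{j+1}\le W(j)d_j+C_0\iota_jB_j\mathbf 1.$$
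Split $[s-n_0,s]$ into blocks of $N\kappa$ steps. At the start of each block, $d_j^1=0$. By Lemma 2(b), each block multiplies $\max_id_j^i$ by at most $1-w_0^{N\kappa}$, apart from the additive terms. After time $s$, averaging cannot increase the maximum. Hence, on $F_l$,
$$\max_id_k^i\le\tfrac14+C_0\delta=\tfrac12.$$

Finally, the events $F_l$ are disjoint. If $l<l'$ both satisfy (10), then $S_{l'}$ forces $\iota_{l'}B_{l'}\ge40$ for the sequence $B_j$ attached to $l$, which contradicts $G_l$. Summing over the at least $\epsilon k^\gamma/2$ times in (10) proves (9).

## 6 Conclusion

For power-law gains, under Assumptions 1 and 3 and a noise moment of order $1/\gamma$, almost sure convergence of DAGA is equivalent to a finite regressor moment of order $2/(\alpha+\beta)$. For finite-variance data, matching bounds give its worst-case mean-square error and regret, with the stated tuning condition when $\alpha=1$. Light tails give the rate of the faster-decaying gain, while finite variance alone guarantees only the rate of the slower one. Irregular gain sequences, dependent data and parameters on the boundary of $X$ are not covered here.

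## Appendix A Proof of Lemma 3

We use two elementary estimates. For fixed $c>0$, the inequality $\iota_j\le C(1-e^{-c\iota_j})$ and telescoping give
$$\sum_{j<k}\iota_j\exp\Big(-c\sum_{n=j+1}^{k-1}\iota_n\Big)\le C.\tag{A1}$$
If $\beta<1$, then
$$\sum_{j\ge l}\exp\Big(-\frac12\sum_{n=l+1}^j\rho_n\Big)\le Cl^\beta.\tag{A2}$$
Indeed, the terms with $j\le2l$ are bounded by a geometric series with ratio $e^{-\rho_{2l}/2}$, and each later term is at most $\exp(-j^{1-\beta}/4)$.

(a) The first bound follows from (3) and (A1). For the second, start from
$$K_{k,l}\le\rho_l\sum_{j=l}^{k-1}\iota_je^{-E_j},\qquad E_j=\sum_{n=l+1}^j\rho_n+\mu\sum_{n=j+1}^{k-1}\iota_n.$$
With $\nu=\min\{1,\mu\iota_1\}/4$,
$$e^{-E_j/2}\le\exp\Big(-2\nu\sum_{n=l+1}^{k-1}n^{-\gamma}\Big)\le\prod_{n=l+1}^{k-1}(1-\nu n^{-\gamma}).$$
The remaining factor $\rho_l\sum_j\iota_je^{-E_j/2}$ is at most $C\rho_l$ by (A1). If $\alpha>\beta$, it is also at most $C\iota_l$ by (A2). In both cases it is at most $Cl^{-\gamma}$.

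If $\gamma<1$, the second bound shows that
$$K_{k,l}\le Ck^{-\gamma}\quad(l\ge k/2),\qquad K_{k,l}\le C\exp(-ck^{1-\gamma})\quad(l<k/2).\tag{A3}$$
If $\gamma=1$, it gives $K_{k,l}\le Cl^{-1}(l/k)^\nu$. The third bound follows in either case.

(b) If $\alpha<1$, the terms of $\sum_j\Gamma(k,j)j^{-s}$ with $j<k/2$ decay faster than any power of $k$. The others sum to $O(k^{\alpha-s})$ by (A1). If $\alpha=1$, then $\Gamma(k,j)\le(j/k)^{\mu\iota_1}$ with $\mu\iota_1>1$. The sum is then $O(k^{1-s})$ for $s\le2$, and $O(k^{-1})$ for $s>2$.

For $\gamma<1$, the other two bounds follow from (A3) and $\sum_lK_{k,l}\le C$. For $\gamma=1$, both follow from $K_{k,l}\le C/k$, which we check in two cases. If $\beta=1$, use $h_{j,l}\le1/j$, $\Gamma(k,j+1)\le C\Gamma(k,j)$ and the first bound with $s=\alpha+1$. If $\beta<\alpha=1$, use $\Gamma(k,j+1)\iota_j\le C/k$ and $\sum_{j\ge l}h_{j,l}\le C$, the latter by (A2). ∎

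## Appendix B Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Set $z_1=0$. At a good time $j$, let
$$z_{j+1}=Q_jz_j+\iota_j\sum_{l\le j}h_{j,l}\zeta_l',$$
and at a bad time let $z_{j+1}=0$. Then $z_k=\sum_lG_{k,l}\zeta_l'$, where the matrices $G_{k,l}$ are $\mathcal A$-measurable and $\|G_{k,l}\|\le K_{k,l}$.

Given $\mathcal A$, the $\zeta_l'$ are independent and centered. Applying the Marcinkiewicz–Zygmund inequality conditionally and then taking expectations gives
$$\mathbb E\|z_k\|^{2q}\le C_q\mathbb E\Big(\sum_lY_l\Big)^q,\qquad Y_l=K_{k,l}^2\|\zeta_l'\|^2.$$
The $Y_l$ are independent, with $Y_l\le4\varepsilon_k$ and $\sum_l\mathbb EY_l\le\varepsilon_k$. Thus $\sum_l\mathbb EY_l^n\le(4\varepsilon_k)^n$ for every $n\ge1$. Expanding the $q$th power and grouping equal indices proves (6).

For $\sigma_k<j<k$, time $j$ is good and $z_{j+1}\in\mathcal X$. Nonexpansiveness gives
$$\|x_{j+1}-z_{j+1}\|\le\|\hat x_{j+1}-z_{j+1}\|\le e^{-\mu\iota_j}\|x_j-z_j\|+\iota_j\sum_{l\le j}h_{j,l}\|\zeta_l''\|.$$
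Iterating from $\sigma_k+1$ and using $\|x_{\sigma_k+1}\|\le\Delta$ proves (7). ∎

*Proof of Lemma 5.* Choose an integer $q\ge2$ with $qs>1$. Since $\sum_k(k^{-s}x\wedge1)^q\le C(1+x^{1/s})$ for $x\ge0$, we have $\sum_k\mathbb E(Y_k\wedge1)^q<\infty$. In particular, $Y_k\le1$ eventually, almost surely. Because $\sum v_k=\infty$, the initial value and finitely many inputs do not affect the limit. We may therefore assume that $Y_k\le1$, that $S_0=0$, and that the recursion holds with equality.

Fix $\epsilon>0$. Put $f_k=(S_k-\epsilon)_+^q$ and $u_k=((1-v_k)S_{k-1}-\epsilon)_+$. If $u_k>0$, then $S_{k-1}-\epsilon\ge u_k+\epsilon v_k$. Hence, in all cases,
$$f_{k-1}\ge u_k^q+q\epsilon v_ku_k^{q-1},\qquad f_k\le(u_k+Y_k)^q\le u_k^q+C(u_k^{q-1}Y_k+Y_k^q).$$
Since $\mathbb EY_k=o(v_k)$, for large $k$,
$$\mathbb E[f_k\mid Y_1,\dots,Y_{k-1}]\le f_{k-1}-\epsilon v_ku_k^{q-1}+C\,\mathbb EY_k^q.$$
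By Lemma 1, $f_k$ converges and $\sum v_ku_k^{q-1}<\infty$. A positive limit of $f_k$ would give $u_k$ a positive limit, contradicting $\sum v_k=\infty$. So $\limsup S_k\le\epsilon$ almost surely, for every $\epsilon>0$. ∎

## Appendix C Proofs of Lemma 7 and Theorem 2

*Proof of Lemma 7.* Put $p_0=1/(\alpha+\beta)$ and $p_1=\beta p_0$, so that $p_1<1$ and $p_1\le p_0$. Define $\phi(0)=0$ and, for $t>0$,
$$\phi(t)=\min\Big\{\Big(\frac tL\Big)^{p_0},\ \Big(\frac{t}{Lm(t)}\Big)^{1/\beta},\ \frac1{L\bar F(t)}\Big\}.$$
Since $m(t)/t$ decreases to zero, $\phi$ is nondecreasing and tends to infinity. The first three requirements of the lemma say that $\phi(t_l)\ge l$. The set $\{\phi\ge l\}$ is a half-line, so it contains a point $t_l$ with $\bar F(t_l)\ge\frac12\mathbb P(\phi(Z_1)\ge l)$. It remains to show that $\mathbb E\phi(Z_1)=\infty$.

Suppose not. Then $\phi(t)\bar F(t)\to0$, so for large $t$ the third entry is not the minimum. Using $m(t)\le t$ and $\beta\le1$, we obtain
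$$\bar F(t)=o\big(t^{-p_0}+(m(t)/t)^{1/\beta}\big)=o\big(t^{-p_1}+m(t)/t\big).$$
Since $m(t)=\int_0^t\bar F$, the function $\psi(t)=t^{p_1-1}m(t)$ is locally absolutely continuous. Almost everywhere,
$$t\psi'(t)=t^{p_1}\bar F(t)-(1-p_1)\psi(t)=o(1+\psi(t))-(1-p_1)\psi(t).$$
This is negative when $t$ is large and $\psi(t)\ge1$, so $\psi$ is bounded at infinity. Therefore $t/m(t)\ge ct^{p_1}$, and $\phi(t)\ge ct^{p_0}$ for large $t$. This contradicts $\mathbb EZ_1^{p_0}=\infty$. ∎

*Proof of Theorem 2.* Fix $L\ge\max\{82,40/\iota_1\}$ and take $t_l$ from Lemma 7. Since $Z_l$ is a maximum over finitely many agents, some agent $i$ satisfies
$$\sum_lq_l=\infty,\qquad q_l=\mathbb P(\|\bar A_l^i\|^2\ge t_l).$$
With $n_l=\lceil2\log_2l\rceil$, define
$$V_l=\sum_{u<l}\frac{h_{l,u}}{\rho_l}Z_u,\qquad V_l'=\max_{i'\ne i}\|\bar A_l^{i'}\|^2+\sum_{u=l+1}^{l+n_l}Z_u,$$
where an empty maximum is zero. The weights in $V_l$ sum to at most $l^\beta$. Truncating each term at $t_l$ and using Markov's inequality gives
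$$\mathbb P(V_l>t_l/40)\le l\bar F(t_l)+40\,l^\beta m(t_l)/t_l\le41/L.\tag{C1}$$
The same bound holds for $V_l'$ once $n_l+1\le l^\beta$.

Let $H_l=\{V_l\le t_l/40,\ \|\bar A_l^i\|^2\ge t_l\}$. By (C1) and Markov's inequality, for each large $n$ the inequality
$$\sum_{l\le n}q_l\,\mathbb I(V_l\le t_l/40)\ge\frac12\sum_{l\le n}q_l$$
has probability at least $1-82/L$. By Fatou's lemma, it holds for infinitely many $n$ with at least that probability. The variable $V_l$ depends only on data before time $l$, so the conditional Borel–Cantelli lemma yields
$$\mathbb P(H_l\text{ infinitely often})\ge1-82/L.\tag{C2}$$

Since $n_l\rho_l\to0$, for large $l$ and $l\le j<l+n_l$ we have $h_{j,l}\ge\rho_l/2$ and $\iota_j\ge\iota_l/2$. On $H_l\cap\{V_l'\le t_l/40\}$, it follows that
$$\Lambda_j\ge\tfrac12\iota_j\rho_lt_l\ge\tfrac14\iota_1L\ge10,\qquad\|D_j\|\le\iota_j\rho_l(V_l+V_l')\le\Lambda_j/10.$$
Lemma 6 applies, so the quiet values lie in an interval of length $C/l$. As $b_l^i$ is not constant, there is $\pi_0>0$ such that it falls in any sufficiently short interval with probability at most $1-\pi_0$.

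Let $\mathcal G_l$ be generated by $A_l^i$ and all data before time $l$. These $\sigma$-algebras increase, and $H_l\in\mathcal G_l$. The variable $V_l'$ is independent of $\mathcal G_l$, and $b_l^i$ is independent of all other data. So, on $H_l$ and for large $l$, a boundary visit during $(l,l+n_l]$ has conditional probability at least $\pi_0/2$ given $\mathcal G_l$.

Let $E_s$ be the event that no agent visits $\partial X$ after time $s$. On $H_l$, we have $\mathbb P(E_s\mid\mathcal G_l)\le1-\pi_0/2$ for all large $l$. By Lévy's zero–one law, almost surely on $E_s$ only finitely many $H_l$ occur. Hence $\mathbb P(E_s)\le82/L$ by (C2). Letting $L\to\infty$ gives $\mathbb P(E_s)=0$ for every $s$. ∎

## Appendix D Proof of Theorem 3

Choose $\mu<\lambda$, with $\mu\iota_1>1$ if $\alpha=1$, so that Lemma 3(b) applies. By (1), (8) and independence, $\mathbb E\|\zeta_1\|^2<\infty$. We bound the mean square of each term of (7).

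*First term.* Lemma 3 gives $\varepsilon_k\le Ck^{-\gamma}$. So $\mathbb E\|z_k\|^{2q}\le C_qk^{-q\gamma}$ for every integer $q\ge1$.

*Second term.* The variables $\|\zeta_l''\|$ are independent, with means at most $Cl^{-\gamma/2}$ and bounded second moments. By Lemma 3,
$$\mathbb E\Big(\sum_lK_{k,l}\|\zeta_l''\|\Big)^2\le C\Big(\sum_ll^{-\gamma/2}K_{k,l}\Big)^2+C\sum_lK_{k,l}^2\le Ck^{-\gamma}.$$

*Third term.* Let $\tau$ be the last bad time before $k$, with $\tau=0$ if there is none. Either $\sigma_k=\tau$ and $z_{\sigma_k+1}=0$, or $\|z_{\sigma_k+1}\|>r_0$. The square of the third term is therefore at most
$$\Delta^2\Gamma(k,\tau+1)+C_q\sum_{j\le k}\Gamma(k,j)\|z_j\|^{2q}.$$
For $q\gamma\ge2$, the sum has mean $O(1/k)$ by Lemma 3(b). By the same lemma and (5), the cases $\tau=0$ and $R_\tau\not\succeq\mu I$ contribute $O(1/k)$ to $\mathbb E\Gamma(k,\tau+1)$.

In the remaining case, $U_\tau>w_0$. For $\tau\le j\le\tau+\tau^\beta/2$,
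$$U_j\ge\frac{\iota_j}{\iota_\tau}\,U_\tau\prod_{n=\tau+1}^j(1-\rho_n)\ge\frac{w_0}4.$$
The gains $\rho_j$ over this range sum to at least $1/4$, and the range either contains $k$ or ends before it. Since $\Gamma(k,\tau+1)\le C\Gamma(k,j)$ for $\tau\le j\le k$,
$$\Gamma(k,\tau+1)\le\mathbb I(U_k\ge w_0/4)+C\sum_{j\le k}\rho_j\Gamma(k,j)\,\mathbb I(U_j\ge w_0/4).\tag{D1}$$

To bound these probabilities, put $Y_l=(\iota_jh_{j,l}Z_l)\wedge1$. The event $U_j\ge w_0/4$ implies $\sum_lY_l\ge w_0/4$, whereas $\sum_l\mathbb EY_l\le\iota_j\mathbb EZ_1\to0$. As $p<2$, the tail bound in (8) gives
$$\mathbb EY_l^2=\int_0^12u\,\mathbb P(\iota_jh_{j,l}Z_l>u)\,\mathrm du\le C(\iota_jh_{j,l})^p.$$
By Chebyshev's inequality and (3),
$$\mathbb P(U_j\ge w_0/4)\le C\iota_j^p\rho_j^{p-1}$$
for large $j$, and hence for all $j$ after enlarging $C$. By Lemma 3(b), the right side of (D1) has mean at most
$$C\big(k^{\beta-p(\alpha+\beta)}+k^{\alpha-p(\alpha+\beta)}+k^{-1}\big).$$
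Combining the three terms gives $\mathbb E\|x_k\|^2\le C(k^{-\gamma}+k^{\gamma-p(\alpha+\beta)})\le Ck^{-r}$. ∎
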